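# Bayesian Games with Pairwise Independent Types and without $\epsilon$-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $N\ge3$ we present a Bayesian game with $N$ players and finitely many actions in which the types of any $N-1$ players are independent, and which has no Harsanyi $\epsilon$-equilibrium for small $\epsilon>0$. Each player sees a shifted field of coin tosses, indexed by a finitely generated semi-group that lies in a group, and the $N$ coins at each site obey a noisy parity rule. For biased coins we determine when all games with finitely many actions on this information structure have Harsanyi $\epsilon$-equilibria for every $\epsilon>0$. This happens exactly when a natural algebra of subsets of the semi-group carries an invariant, finitely additive *signed* measure giving each point mass one. The condition holds for groups and for free semi-groups on at least two generators, and it fails for $\mathbb N^d$. On $\mathbb N^d$, fair coins restore existence.

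**Key words**: Bayesian games, pairwise independence, semi-group action, equilibrium existence

## 1 Introduction

Whether a Bayesian game has an equilibrium depends on how the information of its players is related. Each player learns a type, and chooses a distribution on actions as a measurable function of that type. A profile of such strategies is a *Harsanyi $\epsilon$-equilibrium* if no player can raise its expected payoff, computed before the types are drawn, by more than $\epsilon$. This asks less than a measurable *Bayesian $\epsilon$-equilibrium*, for which the comparison is made at each type. Throughout, every player has finitely many actions.

With finitely many types there is an equilibrium (Harsanyi 1967). P. Milgrom and R. Weber (1985) proved existence when the types are independent, and more generally when their joint law is absolutely continuous with respect to the product of its marginals. Without this assumption, R. Simon (2003) found a game with no measurable equilibrium, and Z. Hellman (2014) one with no measurable Bayesian $\epsilon$-equilibrium. Harsanyi $\epsilon$-equilibria are harder to destroy. They exist when beliefs are purely atomic and the common knowledge relation is hyperfinite (Hellman and Levy 2022), and when information is nested (Jacobovic, Levy and Solan 2024).

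R. Simon and G. Tomkowicz (2018) gave the first game without them. It is played on $\{0,1\}^{G^+}$, where $G^+$ is the free semi-group on two generators. A green player knows the types of two red players, and the payoffs force the actions to follow a parity rule. The authors attribute the failure to the non-amenability of $G^+$. The later examples of Simon and Tomkowicz (2022) and of Batu, Simon and Tomkowicz (2021) also rest on non-amenable actions.

At the green states of that game, the types of the two red players are independent. What happens if the parity rule is moved from the actions to the signals, so that *every* two players have independent types? We keep the space $\{0,1\}^{G^+}$ and its shifts, and give each of $N\ge3$ players a field of its own. At each site, any $N-1$ of the $N$ digits are independent. A player then knows nothing about the type of any other player, and has information only about all the others jointly. Is this enough independence for an approximate equilibrium, and does amenability still decide?

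In this paper we show that both answers are negative, and we find what does decide. Let $G^+$ be a finitely generated semi-group with identity inside a group. A *signed count* on $G^+$ is an invariant, finitely additive, real valued measure that gives each point mass one. It is defined on the algebra of sets generated from the identity by the shifts and their inverses.

If the coins are biased and $G^+$ has no signed count, then some game has no Harsanyi $\epsilon$-equilibrium for small $\epsilon$, however weak the dependence at each site (Theorem 1). If $G^+$ has a signed count, then every game on the structure has Harsanyi $\epsilon$-equilibria for all $\epsilon>0$ (Theorem 2). The free semi-group on $k\ge2$ generators has a signed count, of total mass $1/(1-k)$, while $\mathbb N$ has none. So the semi-group behind the example of Simon and Tomkowicz now guarantees existence, and a single shift produces a counterexample. The bias matters: on $\mathbb N^d$ with fair coins, every game has approximate equilibria (Theorem 3).

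To our knowledge these are the first games with pairwise independent types and no equilibrium, exact or approximate. They show that the hypothesis of Milgrom and Weber cannot be weakened by imposing it only on proper subsets of the players. They do not conflict with the theorem of Hellman and Levy, because beliefs here are not atomic.

Several ideas are borrowed. Lin and Sternfeld (1985) constructed Lipschitz maps without approximate fixed points on non-compact convex sets. Our map is of this kind, and its design as a tube around a path follows Hirsch, Papadimitriou and Vavasis (1989). Having players evaluate a circuit is the method of Daskalakis, Goldberg and Papadimitriou (2009). Lemma 3 is a relative of the self-correction of Blum, Luby and Rubinfeld (1993) and of the three-bit test of Håstad (2001). Krajíček and Scanlon (2000) relate Euler characteristics and Grothendieck rings to bijections of a set with itself minus a point. Goldberg and Hollender (2019) use finite subsets to reduce several sources of a graph to one. None of these results is assumed below.

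The second section defines the games. The third constructs a game without approximate equilibria, and the fourth proves the two existence theorems. The fifth lists open questions.

## 2 The Games

Let $G^+$ be a semi-group with identity $e$, contained in a group and generated by $T_0=e$ and $T_1,\dots,T_k$. Its elements are called *sites*. On $X=\{0,1\}^{G^+}$ define the shifts by $T_l(x)^V=x^{T_lV}$. Fix $0<p\le\frac12$, and let $m$ be the product measure on $X$ under which each digit is $1$ with probability $p$. The shifts preserve $m$. The coins are *biased* if $p<\frac12$ and *fair* if $p=\frac12$.

Put $\alpha=\sqrt{(1-p)/p}$, $\phi(1)=\alpha$ and $\phi(0)=-1/\alpha$. The functions $\phi_S(x)=\prod_{V\in S}\phi(x^V)$, for finite $S\subseteq G^+$, form an orthonormal basis of $L^2(X,m)$. We write $\hat h(S)$ for the coefficients of $h$. Norms of functions are $L^2$ norms.

Fix $N\ge3$ and $0<\rho<\alpha^{2-N}$. Define a distribution on $\{0,1\}^N$ by
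$$\nu(b)=\Big(1+\rho\prod_{i}\phi(b_i)\Big)\prod_i p^{b_i}(1-p)^{1-b_i}.$$
It has full support, and any $N-1$ coordinates are independent. For fair coins it gives probability $\frac{1+\rho}2$ to one value of the parity $b_1+\dots+b_N$. A biased example is $N=3$, $p=\frac15$, $\rho=\frac14$.

The state space is $\Omega=\{0,\dots,k\}^N\times X^N$. In a state $(\omega,\xi_1,\dots,\xi_N)$, the vector $\omega=(l_1,\dots,l_N)$ is uniformly distributed. The columns $(\xi_1^V,\dots,\xi_N^V)$ have law $\nu$, independently of each other and of $\omega$. Player $i$ observes only the type
$$x_i=T_{l_i}(\xi_i).$$
Each type has law $m$, and any $N-1$ types together with $\omega$ are mutually independent. A *game* consists of finite action sets and bounded Borel payoffs $u_i$, depending on the state and the actions. A *strategy* is a Borel map from $X$ to distributions on the player's actions.

Consider one site and a non-empty set of players other than $i$. Given the digit of player $i$, the product of their values of $\phi$ has mean zero, unless the set contains all $N-1$ other players. In that case the mean is $\rho$ times the value of $\phi$ for player $i$. Hence, for $h_j\in L^2(X)$,
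$$E\Big[\prod_{j\ne i}h_j(\xi_j)\ \Big|\ \xi_i\Big]=\sum_S\rho^{|S|}\prod_{j\ne i}\hat h_j(S)\ \phi_S(\xi_i).\tag{1}$$

For $A\subseteq G^+$ put $T_l^{-1}A=\{V\in G^+ : T_lV\in A\}$. The *local sets* form the smallest Boolean algebra of subsets of $G^+$ that contains $\{e\}$ and is closed under all $A\mapsto T_lA$ and $A\mapsto T_l^{-1}A$. Finite sets are local. A **signed count** is a finitely additive real function $\chi$ on the local sets with
$$\chi(\{e\})=1,\qquad \chi(T_lA)=\chi(A)\quad\text{for all local }A\text{ and all }l.$$
It agrees with cardinality on finite sets. There are three basic examples.

(i) If $G^+$ is a finite group, cardinality is a signed count. If it is an infinite group, the local sets are the finite and cofinite sets, and we put $\chi(G^+\setminus A)=-|A|$ for finite $A$.

(ii) If $G^+$ is free on $k\ge2$ generators, each local set $A$ is a finite disjoint union of points and cones $UG^+$. So $\sum_{U\in A}z^{\mathrm{length}(U)}$ is a polynomial divided by $1-kz$. Its value at $z=1$ is a signed count.

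(iii) Let $G^+$ be $\mathbb N^d$ with $d\ge1$, or the product of $\mathbb N$ with a free semi-group, with the usual generators and with $T_1$ generating the first factor. The ray $\{e,T_1,T_1^2,\dots\}$ is the complement of $\bigcup_{l\ge2}T_lG^+$, so it is local. As $T_1$ maps it onto itself minus $e$, there is no signed count.

Thus amenable and non-amenable semi-groups occur on both sides.

## 3 No Harsanyi $\epsilon$-equilibria

In this section the coins are biased, so $\alpha>1$, and $G^+$ has no signed count. We first find a path that has a beginning and no end. We then make the players follow it.

A *set program* takes a tuple of finite subsets of $G^+$ and forms finitely many new sets. It may use the constants $\emptyset$ and $\{e\}$, union, intersection, difference, and the maps $T_l$ and $T_l^{-1}$. It may also choose between two earlier sets according to whether a third has a prescribed cardinality. Every fixed finite set can be produced in this way. So can $S\cap A$ for a fixed local set $A$, by induction on the construction of $A$, since
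$$S\cap T_lA=T_l(T_l^{-1}S\cap A),\qquad S\cap T_l^{-1}A=T_l^{-1}(T_lS\cap A).$$

A *family* is a collection of tuples $(S_1,\dots,S_K)$, with $K$ fixed and the sizes $|S_j|$ bounded, whose membership is decided by a set program. An *equivalence* is a bijection between families such that it and its inverse are given by set programs.

**Lemma 1:** There are a family $Z$, an element $z_0\in Z$, and an equivalence $z\mapsto z^+$ from $Z$ onto $Z\setminus\{z_0\}$.

In example (iii) one can take the singletons of the ray.

**Proof:** The function $1_{\{e\}}$ lies in the rational span of the functions $1_A-1_{T_lA}$ with $A$ local. Otherwise a linear functional would vanish on this span and equal $1$ on $1_{\{e\}}$, and it would define a signed count. Clearing denominators, we get
$$\sum_j1_{A_j}=r\,1_{\{e\}}+\sum_j1_{A'_j}$$
with $r\ge1$ and finitely many pairs of local sets, where in each pair one set is the image of the other under some $T_l$.

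Let $Y=\bigcup_jA_j\times\{j\}$ and $Y'=\bigcup_jA_j'\times\{j\}$. The translations give a bijection $Y\to Y'$. Over each atom of the algebra generated by $\{e\}$ and the sets $A_j,A'_j$, the fibres of $Y$ and $Y'$ have equal size, except that over $e$ the fibre of $Y$ has $r$ more points. Match the indices atom by atom and compose. This gives a bijection $Y\to Y\setminus O$ with $|O|=r$. On each of finitely many pieces $A\times\{j\}$, with $A$ local, it has the form $(V,j)\mapsto(T_l^{\pm1}V,j')$.

The equivalence classes of families form a commutative semiring. Products are formed by concatenation, and disjoint unions by padding with empty sets and adding a flag $\emptyset$ or $\{e\}$. The $n$-element subsets of $Y$ form a family; call its class $c_n$. By our bijection, the $n$-element subsets of $Y\setminus O$ also have class $c_n$. Sorting the subsets of $Y$ by their intersection with $O$ gives $c_n=\sum_i\binom ri c_{n-i}$.

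Over the ring of formal differences of classes, the series $c(t)=\sum c_nt^n$ therefore satisfies $c(t)=(1+t)^rc(t)$. It is invertible because $c_0=1$. So $(1+t)^r=1$, and the coefficient of $t^r$ gives $1=0$. This means that some family $Z'$ is equivalent to the disjoint union $Z$ of $Z'$ and one point. $\Box$

Next we describe what the players can compute. A *register* is a tuple $g=(g_1,\dots,g_N)$ of bounded Borel functions on $X$, where $g_i$ is evaluated at $x_i$. Put $\|g\|^2=\frac1N\sum_i\|g_i\|^2$, and for a list of registers add the squared norms. A real number is identified with a constant register.

A *protocol* starts from a list of registers and forms finitely many new ones by two kinds of steps.

* In a *pointwise step*, the new $g_i(x_i)$ is a function of the earlier values of player $i$ and of finitely many digits of $x_i$.
* In a *round*, the new $g_i(x_i)$ is $E[\psi_i\mid x_i]$. Here $\psi_i$ is a function of the earlier values of the players $j\ne i$, of $\omega$, and of finitely many digits of the state.

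These functions must be bounded, and Lipschitz in the earlier values. Our inputs will have a fixed bound, so polynomials may be used. Every output of a protocol is a Lipschitz function of its input in the $L^2$ norm.

By pairwise independence, one round gives the number $Eg_j$ to all players other than $j$, and a second round gives it to $j$. So protocols compute means, inner products, and Lipschitz functions of these.

As $\omega$ is independent of $x_i$, a round can also condition on a value of $\omega$. With the players numbered cyclically, define
$$(g\star h)_i=\rho^{-1}E\Big[g_{i+1}(x_{i+1})\prod_{j\ne i,i+1}h_j(x_j)\ \Big|\ x_i,\ \omega=0\Big].$$
By (1), its coefficient at $S$ is $\rho^{|S|-1}\hat g_{i+1}(S)\prod_{j\ne i,i+1}\hat h_j(S)$.

The *code* $[S]$ of a finite set $S$ is the register whose components all equal $\sum_{V\in S}\phi(x^V)$. We have $\|[S]\|^2=|S|$ and $[S]\star[S']=[S\cap S']$. If in forming $[S]\star[S]$ we condition instead on $l_i=0$ and $l_j=l$ for all $j\neq i$, we obtain $[T_lS]$. Conditioning on $l_i=l$ and $l_j=0$ gives $[T_l^{-1}S]$. Unions and differences are linear combinations of these codes and intersections. Therefore *every set program can be carried out on codes by a protocol*.

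**Lemma 2:** Let $\mathcal B$ be the set of lists of $n$ registers with values in $[-M,M]$. Let $F:\mathcal B\to\mathcal B$ satisfy $\|F(f)-f\|\ge\delta>0$ for all $f$. Suppose that the last $n$ steps of some protocol are rounds, and that their output is always within $\delta/2$ of $F(f)$. Then some game with locally constant payoffs has no Harsanyi $\epsilon$-equilibrium for small $\epsilon>0$.

**Proof:** Substitute the pointwise steps into the later rounds. The protocol then consists of rounds $\psi^1,\dots,\psi^L$, with outputs $g^1(f),\dots,g^L(f)$. The actions of each player form a finite $\beta$-dense subset of a cube in $\mathbb R^L$ that contains the range of every $(\psi_i^1,\dots,\psi_i^L)$.

Let $\Psi_i\in\mathbb R^L$ be obtained by evaluating $(\psi_i^1,\dots,\psi_i^L)$ on the actions of the other players. Their coordinate $t$ stands for the output of round $t$. Their last $n$ coordinates, truncated to $[-M,M]$, also stand for the input. The payoff is
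$$u_i=-|a_i-\Psi_i|^2 .$$

Fix a strategy profile and put $b_i(x_i)=E[\Psi_i\mid x_i]$. Given $x_i$, the action $a_i$ is independent of $\Psi_i$. So the expected payoff is $-E|a_i-b_i(x_i)|^2$, up to a term that player $i$ cannot influence. In an $\epsilon$-equilibrium, therefore,
$$E|a_i-b_i(x_i)|^2\le\epsilon+\beta^2 .$$

Let $f\in\mathcal B$ be the truncation of the last $n$ coordinates of $b$. By induction on $t$, the Lipschitz property gives $\|b^t-g^t(f)\|\le C\sqrt{\epsilon+\beta^2}$, where $C$ depends only on the protocol. Truncation does not increase the distance to $F(f)$. Hence
$$\|f-F(f)\|\le\delta/2+C\sqrt{n(\epsilon+\beta^2)} .$$
For small $\beta$ and all $\epsilon\le\beta^2$ this is a contradiction. $\Box$

The players must also recognise codes and remove errors from them. This is where the bias is used.

**Lemma 3:** Fix an integer $s\ge1$, and consider registers $g$ whose values have a fixed bound.

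(a) Some protocol computes a number $Q(g)\ge0$ that vanishes on the codes $[S]$ with $|S|\le s$. For every $\eta>0$, each $g$ with $Q(g)$ small enough is within $\eta$ of such a code.

(b) There is an $\eta_0>0$ with the following property. For every $\eta>0$, some protocol sends each $g$ within $\eta_0$ of a code $[S]$, $|S|\le s$, to a register within $\eta$ of $[S]$. Its output has a bound independent of $\eta$.

**Proof:** (a) Put $\gamma=\rho^{-1/(N-2)}$, so that $\gamma>\alpha$. In the variables $y_i=\gamma^{1-|S|}\hat g_i(S)$, the equation $g\star g=g$ at the set $S$ reads
$$y_i=\prod_{j\ne i}y_j\qquad(i=1,\dots,N).$$
Its real solutions are $0$ and the sign vectors with product $1$. The Jacobian of the system is the identity at $0$. At the other solutions it is conjugate to $2I-J$, where $J$ is the matrix of ones, and this is invertible because $N\ne2$. So on a bounded set, the distance to the solutions is at most a constant times the error in the equations.

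Our vectors $y$ are bounded uniformly in $S$. Scaling back and summing squares over $S$, we find a register $h$ with
$$h\star h=h,\qquad\|g-h\|\le C\|g\star g-g\| .$$
A non-zero coefficient of $h$ at $S$ has modulus $\gamma^{|S|-1}$, and there are finitely many of them.

Suppose that all $h_i$ have mean zero, and let $a\phi_S$ be a non-zero term of $h_i$. Its maximum is at most $|a|\alpha^{|S|}=\alpha a^2(\alpha/\gamma)^{|S|-1}$. If $|S|=1$ and $a=-1$, its maximum is $1/\alpha$. Put $\tau=\min(1-\alpha/\gamma,\ \alpha-1/\alpha)>0$. It follows that, unless $h$ is a code, some $i$ satisfies
$$h_i\le\alpha\|h_i\|^2-\tau\quad\text{everywhere}.$$
In contrast, each component of a code $[S]$ with $|S|\le s$ takes the value $\alpha|S|$ with probability at least $p^s$. Define
$$Q(g)=\|g\star g-g\|^2+\sum_i\Big\{|Eg_i|+\big(\|g_i\|^2-s\big)_++\Big(\tau p^s-E\big(g_i-\alpha\|g_i\|^2+\tau\big)_+\Big)_+\Big\}.$$

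This vanishes on the required codes. If $Q(g)$ is small, then $h$ is close to $g$, and the expressions in braces are small for $h$ too. Since $|Eh_i|$ is $0$ or $1/\gamma$, it is $0$. The third term then shows that $h$ is a code $[S]$, and the second shows that $|S|\le s$.

(b) The codes with $|S|\le s$ take only finitely many values. Let $R$ be a bounded Lipschitz function that equals $v$ on a neighbourhood of each such value $v$. If $\|g-[S]\|=\zeta\le1$, then
$$(g\star g)_i=\sum_{V\in S}c_V\phi(x^V)+\text{remainder},\qquad|c_V-1|\le C\zeta .$$
Each coefficient of the remainder contains a product of $N-1\ge2$ coefficients of $g-[S]$, so the remainder has norm at most $C\zeta^2$. For small $\zeta$, the function $R$ maps the first sum exactly to $[S]_i$. Hence $\|R(g\star g)-[S]\|\le C'\zeta^2\le\zeta/2$. Now iterate. $\Box$

We can now define $F$. Take $Z$ from Lemma 1, with tuples of $K$ sets of size at most $s$, where $s\ge1$. Form a directed graph with a vertex $o$ of colour $0$, and vertices $(z,j)$ of colour $j$ for $z\in Z$ and $j=1,2,3,4$. Its edges are
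$$o\to(z_0,1),\qquad(z,1)\to(z,2)\to(z,3)\to(z,4)\to(z^+,1).$$
Every vertex has one successor, and every vertex except $o$ has one predecessor.

Let $\mathcal B$ consist of lists of five blocks, one for each colour, with $K+1$ registers in each block and values in $[-s\alpha,s\alpha]$. A vertex $y=((S_1,\dots,S_K),j)$ is represented by the list $\langle y\rangle$ whose block $j$ is $(1,[S_1],\dots,[S_K])$ and whose other blocks are zero. For $o$ we use block $0$ and $K$ empty sets. Distinct vertices of one colour are at distance at least $1$. Represent the edges by line segments, let $\Gamma\subseteq\mathcal B$ be their union, and let $d(f)$ be the distance from $f$ to $\Gamma$.

Let $w_j(f)$ be the inner product of the first register of block $j$ with the constant $1$. On $\Gamma$ this is the weight of the vertex of colour $j$. Let $g^j(f)$ be block $j$ of $f$ divided by $\max(w_j(f),\frac1{10})$.

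Take $\delta<\frac1{100}$. Suppose that $q\in\Gamma$, $\|f-q\|\le3\delta$ and $w_j(f)\ge\frac15$. Then $q$ gives positive weight to a vertex $y$ of colour $j$. Identifying $\langle y\rangle$ with its non-zero block, we have
$$\|g^j(f)-\langle y\rangle\|\le15\big(1+\sqrt{1+Ks}\big)\delta.\tag{2}$$
We require the right side to be less than $\frac14$. Then $y$ is determined by $f$ and $j$, and does not depend on $q$.

If $d(f)<3\delta$, let $t(f)$ be the convex combination of these vertices with weights proportional to $(w_j(f)-\frac15)_+$. At least one $w_j(f)$ exceeds $\frac25$. The point $t(f)$ lies on any edge that comes within $3\delta$ of $f$.

For $t\in\Gamma$, let $t+\sigma$ be the point reached by moving $\sigma$ edges along the graph, stopping at $o$ if a backward move arrives there. Let $\sigma(d)$ equal $2$ for $d\le\delta$ and $-2$ for $d\ge2\delta$. Let $\lambda(d)$ equal $1$ for $d\le2\delta$ and $0$ for $d\ge3\delta$. Interpolate both linearly. With $d=d(f)$, define
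$$F(f)=(1-\lambda(d))\,\langle o\rangle+\lambda(d)\,\big(t(f)+\sigma(d)\big),$$
which means $\langle o\rangle$ when $d\ge3\delta$.

**Lemma 4:** $\|F(f)-f\|\ge\delta$ for all $f\in\mathcal B$.

**Proof:** If $d(f)\ge\delta$ and $F(f)\in\Gamma$, there is nothing to prove. Two cases remain. In both, take an edge within $3\delta$ of $f$. One of its two colours $j$ has $w_j(f)>\frac25$.

If $d(f)<\delta$, then $F(f)$ lies on the edge two steps ahead, which has neither of these colours.

Otherwise $2\delta<d(f)<3\delta$ and $t(f)-2\ne\langle o\rangle$. Then the edge two steps back exists, and $F(f)$ is a convex combination of $\langle o\rangle$ and a point of that edge. Again neither of the two colours occurs.

In both cases $w_j(F(f))=0$, so $\|F(f)-f\|>\frac25$. $\Box$

**Lemma 5:** If $\delta$ is small enough, $F$ is approximated within $\delta/2$ by a protocol as in Lemma 2.

**Proof:** Let $Q_j(f)$ be the squared distance from $1$ of the first register of $g^j(f)$, plus the sum of $Q$ over its other $K$ registers. By Lemma 3(a) there is a $\theta>0$ such that $Q_j(f)\le2\theta$ puts $g^j(f)$ within $\min(\eta_0,\frac14)$ of a block $(1,[S_1],\dots,[S_K])$ with all $|S_i|\le s$. This block is unique, and we call its codes the *exact codes*. Choose $\delta$ so small that (2) implies $Q_j(f)\le\theta$.

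Let $\kappa_j\in[0,1]$ be a Lipschitz function of $Q_j(f)$ and $w_j(f)$ such that

* $\kappa_j=1$ when $Q_j\le\theta$ and $w_j\ge\frac25$;
* $\kappa_j=0$ when $Q_j\ge2\theta$ or $w_j\le\frac3{10}$.

Suppose first that the exact codes are supplied as additional inputs for each $j$ with $\kappa_j>0$. A set program decides whether they belong to a vertex $y$ of colour $j$. Put $\kappa_j'=\kappa_j$ if they do, and $\kappa'_j=0$ otherwise.

When $\kappa'_j>0$, a protocol can compute $F(f)$ as follows. Set programs give the lists $\langle y_n\rangle$ for $-3\le n\le3$, where $y_n$ is the vertex $n$ steps from $y$, or $o$ if a backward move passes the start. By (2), every point of $\Gamma$ within $3\delta$ of $f$ lies on an edge at $y$. So in $\sigma(d)$ and $\lambda(d)$ we may replace $d$ by the distance from $f$ to the edges at $y$. The square of this distance is a Lipschitz function of the inner products among $f,\langle y_{-1}\rangle,\langle y_0\rangle,\langle y_1\rangle$. As $\sigma$ and $\lambda$ are constant near $0$, they too are Lipschitz functions of these inner products.

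Let $w^+$ and $w^-$ be the weights $w_i(f)$ of the colours of the successor and predecessor of $y$, with $w^-=0$ if $y=o$. When $d(f)<3\delta$ we have $t(f)=\langle y\rangle+u$ as a move along the graph, where
$$u=\frac{(w^+-\frac15)_+-(w^--\frac15)_+}{\sum_i(w_i(f)-\frac15)_+}.$$
The denominator is at least $\frac1{10}$. So the protocol can compute
$$F_j=(1-\lambda)\langle o\rangle+\lambda\sum_{n=-3}^3\big(1-|u+\sigma-n|\big)_+\langle y_n\rangle,$$
and $F_j=F(f)$ whenever $\kappa_j'>0$. Finally, form
$$\langle o\rangle+\frac{\sum_j\kappa_j'\,(F_j-\langle o\rangle)}{\max(1,\sum_j\kappa'_j)}.$$
This always equals $F(f)$. Indeed, if $d(f)\ge3\delta$ then every term of the numerator vanishes, and if $d(f)<3\delta$ then some $\kappa_j'$ equals $1$.

Each output register is a linear combination of $1$ and of codes, with computed constants as coefficients. A round reproduces a constant, and $c[S]=(c[S])\star[S]$. A sum of rounds is a round. So each output can be produced by a final round.

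Now replace the exact codes by the approximations that Lemma 3(b) extracts from $g^j(f)$. Colours with $\kappa_j=0$ contribute nothing, whatever is supplied for them. The protocol just described is Lipschitz, with a constant that does not depend on the accuracy of the approximations. Sufficient accuracy therefore makes the error at most $\delta/2$. $\Box$

**Theorem 1:** Let $N\ge3$, $0<p<\frac12$ and $0<\rho<\alpha^{2-N}$. If $G^+$ has no signed count, there is a game on $\Omega$ with locally constant payoffs that has no Harsanyi $\epsilon$-equilibrium for small enough $\epsilon>0$. In particular this holds for $G^+=\mathbb N$.

**Proof:** Combine Lemmas 2, 4 and 5. $\Box$

Replacing each payoff by its conditional expectation given $(x_1,\dots,x_N)$ changes no expected payoff. So there is also such a game whose bounded Borel payoffs depend only on the types and the actions.

## 4 Harsanyi $\epsilon$-equilibria

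Now let $0<p\le\frac12$, and fix a game and $\epsilon>0$. Changing the payoffs slightly in $L^1$ changes the expected payoff of every profile only slightly. So we may assume that they depend on the state only through $\omega$ and the digits at a finite set $B$ of sites. For given $\omega$ and actions, each payoff is then a linear combination of products $\prod_j\phi_{R_j}(\xi_j)$ with $R_j\subseteq B$.

Write $f_{i,a}(x_i)$ for the probability that player $i$ chooses $a$. For any functions $g=(g_{i,a})$ in $L^2(X)$, define
$$v_{i,a}(g)=E\Big[\sum_{a_{-i}}u_i(\,\cdot\,,a,a_{-i})\prod_{j\ne i}g_{j,a_j}(x_j)\ \Big|\ x_i\Big].$$
For a strategy profile this is the conditional payoff of the action $a$. Independence makes it insensitive to small coefficients, however many there are.

**Lemma 6:** Suppose that all $f_{i,a}$ and $g_{i,a}$ have norm at most $1$, and that $\rho^{|S|}|\hat f_{i,a}(S)-\hat g_{i,a}(S)|\le2\eta$ for all $i,a,S$. Then $\|v_{i,a}(f)-v_{i,a}(g)\|\le C\eta$, where $C$ depends only on the game.

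**Proof:** Put $|h|_*=\sup_S\rho^{|S|}|\hat h(S)|$. Composition with a shift preserves $|h|_*$ and $\|h\|$. Multiplication by $\phi_R$, with $R\subseteq B$, increases each by at most a constant factor, since it mixes only coefficients whose sets agree outside $B$. Because $N\ge3$, for any $j\neq i$ the right side of (1) has norm at most $|h_j|_*\prod_{j'\ne i,j}\|h_{j'}\|$. Now replace $f$ by $g$ one player at a time, conditioning first on $(\omega,\xi_i)$ and then on $x_i$. $\Box$

Fix $\eta\in(0,1)$ so small that $2C\eta$, multiplied by the largest number of actions of a player, is at most $\epsilon/2$. Call $S$ *short* if $\rho^{|S|}\ge\eta$. Consider finitely supported vectors $c=(c_{i,a,S})$. A triple $(i,a,S)$ is *active* in $c$ if $S$ is short and $|c_{i,a,S}|\ge\eta$. Let $P(c)$ be the union of the sets $S$ in the active triples. Put
$$\bar c_{i,a,S}=\operatorname{sign}(c_{i,a,S})\,(|c_{i,a,S}|-\eta)_+,\qquad g(c)_{i,a}=\sum_{S\text{ short}}\bar c_{i,a,S}\,\phi_S .$$

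Let $f(c)_i(x)$ be the Euclidean projection of the vector $\epsilon^{-1}(v_{i,a}(g(c))(x))_a$ onto the simplex of mixed actions. Then $f(c)$ is a strategy profile. Let $\Phi(c)$ be its vector of coefficients.

The function $v_{i,a}(g(c))$ is a linear combination of the functions
$$E\Big[\phi_{R_i}(\xi_i)\prod_{j\ne i}\phi_{R_j}(\xi_j)\,\phi_{T_{l_j}S_j}(\xi_j)\ \Big|\ x_i,\ \omega\Big].\tag{3}$$
Each coefficient is a product $\prod_{j\ne i}\bar c_{j,a_j,S_j}$ times a constant that does not depend on the $S_j$. Only active triples contribute. So $f(c)$ depends only on the digits in $H(P(c))$, where
$$H(P)=\bigcup_{l,l'=0}^kT_l^{-1}\big(B\cup T_{l'}P\big).$$

For finite $A\subseteq G^+$, let $E_A$ be the space of vectors supported on the triples with $S\subseteq A$. Define $\Theta_A:E_A\to E_A$ by
$$\Theta_A(c)=c+\eta\,c^{2N+1}-\Phi(c)|_{E_A},$$
where the power is taken in each coordinate. Call a zero $c$ of $\Theta_A$ *good* if $H(P(c))\subseteq A$. The *index* of an isolated zero is its local Brouwer degree.

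**Lemma 7:** The map $\Theta_A$ has finitely many zeros, and their indices sum to $1$. At a zero, the number of active triples and $|P(c)|$ are bounded independently of $A$. If $c$ is a good zero, then $f(c)$ is a Harsanyi $\epsilon$-equilibrium.

**Proof:** The map $c\mapsto\bar c$ and the projection onto a simplex are piecewise affine. So at each point of $E_A$, the continuous map $\Phi$ agrees with one of finitely many polynomial maps of degree at most $N-1$. Each resulting system of equations expresses the $(2N+1)$st power of every variable in terms of lower degree. Its quotient algebra is thus finite dimensional, and it has finitely many solutions. As $\Phi$ is bounded, $\Theta_A$ points outward on large spheres. Hence the indices sum to $1$.

At a zero, each coordinate $\iota$ of $E_A$ satisfies $|c_\iota|\le|\Phi(c)_\iota|\le1$ and $|c_\iota-\Phi(c)_\iota|\le\eta$. The squares of the coordinates of $\Phi(c)$ sum to at most $N$, so there are at most $N/\eta^2$ active triples. Short sets have bounded size because $\rho<1$. This bounds $|P(c)|$.

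If $c$ is good, then $\Phi(c)\in E_A$, and so $f(c)$ and $g(c)$ satisfy the hypotheses of Lemma 6. The mixed action $f(c)_i(x)$ maximises $\sum_ay_av_{i,a}(g(c))(x)-\frac\epsilon2|y|^2$ over the simplex. It is therefore within $\epsilon/2$ of optimal for the payoffs $v_{i,a}(g(c))$. By the choice of $\eta$, passing to the true payoffs $v_{i,a}(f(c))$ adds at most $\epsilon/2$ to the expected gain from a deviation. $\Box$

It remains to find a good zero. Let $w(P,A)$ be the sum of the indices of the zeros of $\Theta_A$ with $P(c)=P$. It vanishes unless $P\subseteq A$ and $|P|$ is within the bound of Lemma 7. Moreover,
$$\sum_Pw(P,A)=1,\qquad w(P,A)=w(P,A\cap H(P)).\tag{4}$$
To see the second equality, notice that near a vector with $P(c)=P$, the map $\Phi$ depends only on the active coordinates and takes values in $E_{H(P)}$. On the coordinates outside $E_{A\cap H(P)}$, the map $\Theta_A$ is therefore $z\mapsto z+\eta z^{2N+1}$. These coordinates vanish at a zero and do not affect its index.

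A signed count will allow us to sum (4) over all of $G^+$. A *path* is a partial map of $G^+$ composed of maps $V\mapsto T_lV$ and their inverses. It is the restriction of a left translation of the ambient group to a local set. It maps local subsets of its domain to local sets with the same signed count.

A function of sites $V_1,\dots,V_n$ is *local* if it is determined by the truth values of finitely many statements "$V_i\in A$" and "$V_j=\pi V_i$", with $A$ local and $\pi$ a path. A function of several finite sets is *local* if it vanishes when one of them is too large and, for each choice of sizes, is a local function of the listed elements.

**Lemma 8:** Suppose that $G^+$ has a signed count. Then local functions of finite sets have a linear integral that can be evaluated one variable at a time, in any order. If a function has finite support in one variable for each value of the others, integration in that variable is summation.

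**Proof:** Begin with functions of sites. The statement $V=\pi V$ defines either the domain of $\pi$ or the empty set, since $G^+$ lies in a group. So when the other variables are fixed, a local function is a linear combination of indicators of local sets, and it can be integrated against $\chi$.

Every local function is a linear combination of indicators of conjunctions of the basic statements. In a conjunction, divide the variables into the classes linked by equations. Within a class, the conjunction says that one variable lies in a local set $A$, and that the others are its images under paths defined on $A$. Any variable of the class can serve as the first one. Changing it replaces $A$ by its image under a path, which leaves $\chi(A)$ unchanged.

Integrating a variable from a class with at least two members just deletes that variable, because points have count $1$. Integrating the last member gives the factor $\chi(A)$. So partial integrals are local, and the final result does not depend on the order.

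For a variable that is a finite set, integrate over $n$-tuples of distinct sites, divide by $n!$, and sum over $n$. The last assertion holds because $\chi$ is cardinality on finite sets. $\Box$

**Theorem 2:** Let $N\ge3$, $0<p\le\frac12$ and $0<\rho<\alpha^{2-N}$. If $G^+$ has a signed count, then for every $\epsilon>0$ every game on $\Omega$ has a Harsanyi $\epsilon$-equilibrium whose strategies depend on finitely many digits. In particular this holds when $G^+$ is a group, or is free on at least two generators.

**Proof:** For finite sets $P$ and $A$, define
$$\mu(P,A)=\sum_{Y\subseteq A}(-1)^{|A\setminus Y|}\,w(P,Y).$$
This vanishes unless $P\subseteq A$. It also vanishes unless $A\subseteq H(P)$, since otherwise its terms cancel in pairs by (4). So it vanishes when either set is too large.

We claim that $\mu$ is local. Consider the sites $\pi V$, where $V\in B\cup P$ and $\pi$ is a path of at most two steps. Record which of them exist, which coincide, and which are equal to the listed elements of $A$. This takes finitely many local statements. Up to renaming sites, the record determines $H(P)$ and all the functions (3) with $S_j\subseteq P$. For $Y\subseteq A\subseteq H(P)$, it therefore determines $\Theta_Y$ on the vectors whose active sets lie in $P$. These include a neighbourhood of each zero counted in $w(P,Y)$. Renaming coordinates preserves indices, and the claim follows.

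By (4) and Möbius inversion,
$$\sum_P\mu(P,A)=\begin{cases}1&A=\emptyset,\\0&A\ne\emptyset,\end{cases}\qquad\qquad\sum_A\mu(P,A)=w(P,H(P)).$$
Both sums are finite. Integrating $\mu$ in the two possible orders, we get from Lemma 8
$$\int w(P,H(P))\,d\chi(P)=1 .$$
So $w(P,H(P))\ne0$ for some $P$. Then $\Theta_{H(P)}$ has a zero with $P(c)=P$. This zero is good, and Lemma 7 applies. $\Box$

For biased coins, Theorems 1 and 2 give the characterisation announced in the introduction. For fair coins a symmetry can take the place of the signed count.

**Theorem 3:** Let $N\ge3$, $p=\frac12$, $0<\rho<1$, and let $G^+=\mathbb N^d$ with its usual generators. Then every game on $\Omega$ has a Harsanyi $\epsilon$-equilibrium for every $\epsilon>0$.

**Proof:** Identify a finite set of sites with the sum of its monomials in $\mathbb F_2[T_1,\dots,T_d]$. As the coins are fair, $\phi_S\phi_{S'}=\phi_{S+S'}$. Let $b$ bound the degrees in $B$, and let $A$ be the set of monomials of degree at most $n$, with $n$ large.

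By (1), the function (3) is zero unless there is a set $S_i$ such that $T_{l_j}S_j+R_j$ is the same for all $j$, including $j=i$. In that case it is a multiple of $\phi_{S_i}(x_i)$.

Let $c$ be a zero of $\Theta_A$. Let $W$ be the span of all $S'$ such that $T_lS'=T_{l'}S+R$ for some $l,l'$, some active $S$ and some $R\subseteq B$. It contains the active sets, and its dimension is at most some $r$ independent of $n$. Put
$$J=\operatorname{span}(B)+\sum_l(1+T_l)W .$$
Each of these generators $S'$ is congruent modulo $J$ to the corresponding active set $S$. In particular, in a non-zero term (3) with active sets, all of $S_1,\dots,S_N$ are congruent modulo $J$.

Suppose first that every active set lies in $J$. Then $W\subseteq J$. A column $\mathbf w$ listing a basis of $W$ therefore satisfies $(I-L)\mathbf w=\mathbf b$. Here the entries of $\mathbf b$ have degree at most $b$, and the entries of $L$ are linear combinations of the $1+T_l$. The polynomial $\det(I-L)$ is not zero, since its value at $(1,\dots,1)$ is $1$. By Cramer's rule, all elements of $W$ have degree at most $b+r$. So $c$ is good if $n>b+r$.

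Suppose instead that some active set is not in $J$. Consider the group of $N$-tuples $(\lambda_1,\dots,\lambda_N)$ of $\mathbb F_2$-linear functionals that vanish on $J$ and have sum zero. Let it act by
$$c_{i,a,S}\mapsto(-1)^{\lambda_i(S)}c_{i,a,S}.$$
This amounts to flipping certain digits of $x_i$, so it commutes with the pointwise projection onto the simplex. In a non-zero term (3) with active sets, we have $\sum_{j\ne i}\lambda_j(S_j)=\lambda_i(S_i)$. So the action commutes with $\Theta_A$ at all vectors whose active triples are among those of $c$, and these include a neighbourhood of $c$.

The group depends only on the set of active triples. It permutes the zeros that have this set of active triples, and it preserves their indices. It fixes none of them, because we may take $\lambda_i=\lambda_{i+1}$ equal to $1$ on an active set of some player $i$ outside $J$, with the other functionals zero. It acts through a finite $2$-group, so every orbit has even size.

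If there were no good zero, the sum of all the indices would therefore be even. By Lemma 7 it is $1$. $\Box$

## 5 Conclusion: open questions

The games of Theorem 1 have very many actions, and we have not estimated $\epsilon$. Is there an example with three pairwise independent types and only two actions for each player?

Theorems 2 and 3 give approximate equilibria. Do exact equilibria always exist under the same hypotheses? And for fair coins, which semi-groups, if any, support a game without approximate equilibria?

Lastly, the information structure also makes sense for $N=2$, where two players read one field with independent errors. This is the natural noisy version of the information in the game of Simon and Tomkowicz. Lemma 6 then fails, since a weighted majority of many digits remains visible to the other player although all its coefficients are small. With such noise, does the free semi-group on two generators still support a game without Harsanyi $\epsilon$-equilibria?
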